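# Quadratic growth, piecewise analyticity and strong subregularity in analytic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Mayer problem on a fixed time interval, with real analytic dynamics, a compact subanalytic control constraint, twice continuously differentiable endpoint data, and no pathwise state constraints. The reference control is only assumed measurable. We prove that it is piecewise analytic whenever the terminal state moves at least quadratically with the $L^1$-distance from that control. In particular, a normal minimizer with quadratic growth in $L^1$ cannot chatter. The exponent two cannot be increased. We then characterize strong metric subregularity of the optimality mapping of the full Pontryagin principle. Let the deviation of the control be measured by any integral functional $\gamma$ that dominates the squared $L^1$-distance. At a local minimizer, subregularity with respect to $\gamma$ holds if and only if the cost grows at least like $\gamma$ and the defect in the minimum condition grows quadratically with the multiplier. No convexity, Legendre condition, switching structure or $L^\infty$-closeness of the controls is assumed.

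**Keywords:** optimal control, Mayer's problem, metric subregularity, quadratic growth, chattering, subanalytic sets

**AMS Classification:** 49K40, 49N60, 32B20

## 1 Introduction

We study the problem

$$\text{minimize}\quad \varphi_0(q),\qquad q=(q_0,q_1):=(x(0),x(T)),\tag{1}$$

$$\dot x(t)=h(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. in }[0,T],\tag{2}$$

$$\varphi(q)\le0,\qquad\psi(q)=0,\tag{3}$$

where $x(t)\in\mathbb R^n$, $U(t)\subset\mathbb R^m$, and $\varphi,\psi$ are vector functions. Put $g=(\varphi,\psi)$, and let $\Lambda$ be the cone of row vectors $\lambda=(\alpha,\beta)$ of the corresponding dimensions with $\alpha\ge0$. Define

$$H(t,x,u,p)=p\,h(t,x,u),\qquad l(q,\lambda)=\varphi_0(q)+\lambda g(q).$$

The defect in the minimum condition is

$$e(x,u,p)^2:=\int_0^T\Big[H(t,x,u,p)-\min_{v\in U(t)}H(t,x,v,p)\Big]dt,\qquad e\ge0.$$

With $s=(x,u,p,\lambda)$, the Pontryagin principle in normal form is the inclusion

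$$\mathcal F(s):=\begin{pmatrix}-\dot x+h(t,x,u)\\ \dot p+H_x(t,x,u,p)\\ (p(0),-p(T))+l_q(q,\lambda)\\ g(q)-N_\Lambda(\lambda)\\ e(x,u,p)\end{pmatrix}\ni0,\tag{4}$$

where $N_\Lambda$ is the normal cone. We call $\mathcal F$ the *optimality mapping*. Its *strong metric subregularity* (SMSr) at a solution $\hat s=(\hat x,\hat u,\hat p,\hat\lambda)$ means that, locally, the residual in (4) bounds the distance to $\hat s$. Stability estimates and error estimates for numerical methods rest on this property.

For finite-dimensional nonlinear programs, SMSr at a local minimizer is equivalent to the strict Mangasarian–Fromovitz condition together with quadratic growth [4, 7]. Quadratic growth is also equivalent to SMSr of the subdifferential at minimizers of convex functions [2] and of subdifferentially continuous semialgebraic functions [12].

Osmolovskii and Veliov [21] established the sufficiency part for problem (1)–(3) without control constraints. Their theorem concerns the local principle $H_u=0$, assumes coercivity in $L^2$, and applies to controls that are $L^\infty$-close to $\hat u$. Control constraints with independent active gradients are treated in [22], and control-affine problems, under different conditions, in [20]. See the survey [14].

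These results leave two questions. The first is what characterizes SMSr for the full principle and a general control set. Here a perturbation may move a jump of the control, so $L^\infty$-closeness is lost.

The second is whether a structure of $\hat u$ has to be assumed. The second order theory of broken and bang-bang extremals [1, 18, 19] starts from finitely many switchings. Analyticity alone does not provide this, as Fuller's phenomenon shows [15]. The classical finiteness theorems concern special classes of systems [3, 25], and the regularity theorem in [26] gives analyticity only on an open dense set.

We answer both questions when $h$ is analytic, $U$ has a compact subanalytic graph, and $\varphi_0,g$ are $C^2$.

* **Regularity (Theorem 4.1).** Suppose that $|x(T)-\hat x(T)|\ge c\|u-\hat u\|_1^2$ for all trajectories starting at $\hat x(0)$ with controls $L^1$-close to $\hat u$. Then $\hat u$ is subanalytic, hence piecewise analytic. This applies to every normal minimizer with quadratic growth in $L^1$. The statement is false for every exponent larger than two.
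* **Characterization (Theorem 4.2).** Let $\gamma(u)=\int_0^T\Gamma(t,u)\,dt$, with $\Gamma$ bounded and nonnegative, vanish at $\hat u$ and dominate $\|u-\hat u\|_1^2$. Local minimality together with SMSr with respect to $\gamma$ is equivalent to two growth conditions. The cost must grow like $|x(0)-\hat x(0)|^2+\gamma(u)$, and $e^2$ must grow like $|\lambda-\hat\lambda|^2$ when only the multipliers are varied.

The first result is used to prove the second. Examples show that the first fails for $C^\infty$ dynamics and the second fails for general compact convex control sets. The theorems of [20, 21, 22] need no analyticity and are not contained in ours.

Section 2 gives the definitions and the facts from subanalytic geometry that we use. Section 3 proves two abstract theorems. One concerns solutions of discontinuous differential equations, and the other is an asymptotic Euler identity for convex Hamiltonians. Section 4 applies them to problem (1)–(3) and presents the examples.

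## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Subregularity and growth with respect to an order

*Definable* means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$ [10]. The following assumption is in force in this subsection and in Subsections 4.1 and 4.2.

**Assumption 2.1** The functions $\varphi_0,g,h$ are $C^2$. The restrictions of $h$ to compact boxes are definable (for example, $h$ is real analytic). The sets $U(t)$ are nonempty, and the graph of $U$ is compact and subanalytic.

A *control* is a measurable selection of $U$. A *process* is a pair $w=(x,u)$ satisfying (2). It is *admissible* if it also satisfies (3). We fix a process $\hat w=(\hat x,\hat u)$ and write $\delta x=x-\hat x$, $\delta u=u-\hat u$, and so on. Local minimality refers to the metric

$$|w-w'|:=|x(0)-x'(0)|+\|u-u'\|_1 .$$

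Near $\hat w$, the trajectory $x\in W^{1,1}$ exists and is a Lipschitz function of $(x(0),u)$.

We use the notion of an order in the spirit of [16, 18].

**Definition 2.1** An *order* is a functional $\gamma(u)=\int_0^T\Gamma(t,u(t))\,dt$, with $\Gamma\ge0$ bounded and Borel, such that $\gamma(\hat u)=0$ and $\gamma(u)\ge c\|\delta u\|_1^2$ for all controls $u$.

Examples are $\|\delta u\|_2^2$ and the bang-bang order $\int\min_i|t-t_i|\,|\delta u|\,dt$, where $t_i$ are finitely many given times.

Let $\hat s$ solve (4). For $s=(x,u,p,\lambda)$, with $x,p\in W^{1,1}$ and $u$ a control, put

$$d(s)=\|\delta x\|_{1,1}+\|\delta u\|_1+\|\delta p\|_{1,1}+|\delta\lambda|,\qquad R(s)=\operatorname{dist}(0,\mathcal F(s)).$$

The first two components of $\mathcal F$ are measured in $L^1$, and the norms of the components are added.

**Definition 2.2** The mapping $\mathcal F$ has the property *$\gamma$-SMSr* at $\hat s$ if there is $\kappa$ such that

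$$d(s)+\gamma(u)^{1/2}\le\kappa R(s)\quad\text{whenever } d(s)\text{ is sufficiently small}.\tag{5}$$

For $\gamma=\|\delta u\|_2^2$, the left side is equivalent to the quantity estimated in [21, Theorem 4.3].

Let $\Lambda_0$ be the set of $\lambda$ with $g(\hat q)\in N_\Lambda(\lambda)$ for which the system

$$-\dot p=H_x(t,\hat x,\hat u,p),\qquad(-p(0),p(T))=l_q(\hat q,\lambda)$$

has a solution, denoted by $p_\lambda$. The *primal* and *dual growth conditions* are

$$\varphi_0(q)-\varphi_0(\hat q)\ge c\big(|\delta x(0)|^2+\gamma(u)\big)\quad\text{for all admissible }w\text{ near }\hat w,\tag{6}$$

$$e(\hat x,\hat u,p_\lambda)^2\ge c|\lambda-\hat\lambda|^2\quad\text{for all }\lambda\in\Lambda_0\text{ near }\hat\lambda.\tag{7}$$

**Remark 2.1** Condition (7) is automatic if $x(0)$ is fixed and $x(T)$ is free, since then $\Lambda_0=\{\hat\lambda\}$. If $U(t)$ contains a ball of fixed radius around $\hat u(t)$, it follows from the strict Mangasarian–Fromovitz condition [21, Assumption 4.4]. Indeed, in that case $e^2\ge c\|(p_\lambda-\hat p)h_u\|_2^2$.

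Besides Ekeland's principle, we use two classical results.

*Lyapunov's convexity theorem.* Given controls $u,u^\circ$, a number $\theta\in[0,1]$, and finitely many integral functionals $I_j$ with bounded integrands, there is a control $u'$ with $I_j(u')=(1-\theta)I_j(u)+\theta I_j(u^\circ)$ for all $j$.

*The Pontryagin principle*, in the following form (see [27, Theorem 6.2.1]). Let $w'$ minimize

$$\varphi_0(q)+\varepsilon|x(0)-x'(0)|+\int_0^TG(t,u)\,dt$$

locally among admissible processes, where $G$ is bounded and Borel. Then there are $\alpha_0\ge0$, $\lambda$ and $p$ with the following properties:

* $\alpha_0+|\lambda|=1$ and $g(q')\in N_\Lambda(\lambda)$;
* $-\dot p=H_x(t,x',u',p)$;
* $|(-p(0),p(T))-\alpha_0\varphi_0'(q')-\lambda g'(q')|\le\alpha_0\varepsilon$;
* $u'(t)$ minimizes $H(t,x',\cdot,p)+\alpha_0G(t,\cdot)$ over $U(t)$ for a.e. $t$.

An admissible process is *normal* if these relations, with $\varepsilon=0$ and $G=0$, have no solution with $\alpha_0=0$.

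### 2.2 Definable sets and functions

We freely use cell decomposition, definable choice, the properties of dimension, and the uniform bound on the number of monotonicity intervals in a definable family [8, 10]. A definable function of one variable is piecewise analytic, and its one-sided germs are convergent Puiseux series. We also need two deeper facts.

**Preparation** ([23], [11, Theorem 2.1]). Let $f(P,v)$ be definable, with $v\in\mathbb R$. There are definable *break points* $\theta_1(P),\dots,\theta_N(P)$ such that, on each interval complementary to them, $f(P,\cdot)$ is continuous and monotone, and either vanishes or satisfies

$$\tfrac12A(P)|v-\theta_i(P)|^{\beta}\le|f(P,v)|\le2A(P)|v-\theta_i(P)|^{\beta}.$$

Here $A$ is definable, $\beta$ is rational, and $(A,i,\beta)$ belongs to a finite list. Consequently,

$$C^{-1}|f(P,v)|\le|f(P,v')|\le C|f(P,v)|\quad\text{if }|v'-v|\le\tfrac12\min_i|v-\theta_i(P)|.\tag{8}$$

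Break points may be added, so one list serves finitely many functions.

**Description by terms** ([9, Corollary 2.15]). Every definable function is given, on the members of a finite definable partition, by terms. Terms are built from coordinates and constants by sums, products, reciprocals, roots and restricted analytic functions. A restricted analytic function is analytic near the cube $[-1,1]^N$ and is set to zero outside that cube. The reciprocal of zero and the roots of negative numbers are set to zero.

The next lemma combines known results.

**Lemma 2.1** *A uniformly bounded sequence of members $f(\cdot,c_k)$ of a definable family has a subsequence converging pointwise to a definable function.*

**Proof.** The sets $X_k=\{(y,b):f(y,c_k)<b\}$ belong to a definable family. Such a family has finite Vapnik–Chervonenkis dimension [8, Chapter 5], so it contains no infinite Boolean independent sequence. By Rosenthal's dichotomy [24], the indicators of a subsequence converge pointwise to the indicator of a set $X$.

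By the Marker–Steinhorn theorem [17], every type over $\mathbb R_{\rm an}$ is definable. Applied to the type of this subsequence of $(c_k)$ along a free ultrafilter, it shows that $X$ is definable. The limit function is $y\mapsto\inf\{b:(y,b)\in X\}$. □

## 3 Two abstract results

The notation of this section is independent of problem (1)–(3).

### 3.1 Definability of solutions under an integral calmness condition

We shall prove that a curve $z$ satisfying the following assumption is definable near $t=0$.

**Assumption 3.1** The curve $z:[0,\varepsilon]\to\mathbb R^d$ is Lipschitz. The maps $\Phi_k:[0,\varepsilon]\times\mathbb R^d\to\mathbb R^d$ are members of a bounded definable family. There are numbers $r_k\to0+$ and $M$ such that the functions

$$\omega_k(t):=\sup_{|y-z(t)|\le r_k}|\Phi_k(t,y)-\dot z(t)|$$

satisfy

$$\limsup_{k\to\infty}\frac1{r_k}\int_\delta^\varepsilon\omega_k\,dt\le M\qquad\forall\,\delta\in(0,\varepsilon).\tag{9}$$

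No continuity of $\Phi_k$ is required. Below, limits and estimates involving $\dot z$ are understood outside a null set. The first lemma is a parametric inequality of Bochnak–Łojasiewicz type.

**Lemma 3.1** *There are bounded definable maps $\Theta_1,\dots,\Theta_N$ and $L\in L^1(0,\varepsilon)$ such that, for a.e. $t$,*

$$\min_i|\dot z(t)-\Theta_i(t,y)|\le L(t)\,|z(t)-y|\qquad\forall\,y\in\mathbb R^d.\tag{10}$$

**Proof.** Write $\Phi_k=\Phi(\cdot,\cdot,c_k)$. Regard $P=(t,y_0,c,r)$, with $r>0$, as a parameter, and put

$$\ell(y)=1+\frac1r\sup_{|y'-y|\le r}|\Phi(t,y',c)-\Phi(t,y,c)|,\qquad\rho(y)=|y-y_0|+r.$$

Fix a component $\Phi^j$. For $v$ in the range of $\Phi^j(t,\cdot,c)$, choose a point $y(v)$ of the level set $\{\Phi^j=v\}$ at which $\ell\rho$ is at most twice its infimum over that set. The infimum is at least $r$, and the choice can be made definably in $(P,v)$. Take common break points $\theta_i(P)$ for the coordinates of $y(v)$, for $\ell(y(v))$ and $\rho(y(v))$, and for the indicator of the range.

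Let $v$ be in the range, with $\Delta:=\min_i|v-\theta_i(P)|>0$. On $[v,v+\Delta/2]$ the curve $y(\cdot)$ is continuous and has monotone coordinates. By (8), its length is at most $C\rho(y(v))$, and $\ell\le C\ell(y(v))$ along it. Cut it into at most $C\rho(y(v))/r$ arcs of length at most $r$. On each arc, $\Phi^j$ changes by at most $Cr\ell(y(v))$. Hence $\Delta\le C\ell(y(v))\rho(y(v))$. By the choice of $y(v)$, we get $\Delta\le C\ell(y)\rho(y)$ on the whole level set.

Truncate the break points to a bounded interval containing the ranges, and combine the components. This gives finitely many bounded definable maps $\Theta_i(P)$ with

$$\min_i|\Phi(t,y,c)-\Theta_i(t,y_0,c,r)|\le C\ell(y)\,(|y-y_0|+r).$$

By Lemma 2.1, we may assume that $\Theta_i(\cdot,\cdot,c_k,r_k)$ converge pointwise to definable maps $\Theta_i$. For $(y,c,r)=(z(t),c_k,r_k)$ we have $\ell\le1+2\omega_k(t)/r_k$. The function

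$$L=C\liminf_k\,(1+2\omega_k/r_k)$$

is integrable by (9) and Fatou's lemma. If $L(t)<\infty$, then $\Phi_k(t,z(t))\to\dot z(t)$ along a subsequence realizing the lower limit. Passing to the limit gives (10). □

The next lemma is a version, uniform in a family, of the talweg estimate of [5].

**Lemma 3.2** *Let $S_k(t)$, $0<t<\varepsilon$, be nonempty subsets of a fixed open ball, given by a definable family with parameters $(t,c_k)$. After passing to a subsequence, there are $\varepsilon_1>0$ and functions $s_k\ge0$, bounded in $L^1(0,\varepsilon)$, with the following property. For every compact interval $I\subset(0,\varepsilon_1)$ and all large $k$,*

$$s_k(t)\le\frac1t,\qquad d_H(S_k(t),S_k(t'))\le\int_t^{t'}s_k\qquad(t<t'\text{ in }I),$$

*where $d_H$ is the Hausdorff distance.*

**Proof.** For $\xi$ in the ball put $D_k(t,\xi)=\operatorname{dist}(\xi,S_k(t))$. This function is 1-Lipschitz in $\xi$. Let $s_k(t)$ be the supremum of $|\partial_tD_k(t,\xi)|$ over those $\xi$ for which $D_k$ is differentiable at $(t,\xi)$, and zero if there are none.

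For $K>0$ choose definably, wherever $s_k(t)>0$, such a point $\xi(t)$ with $|\partial_tD_k|\ge\frac12\min\{s_k,K\}$. Except at finitely many $t$,

$$\tfrac12\min\{s_k(t),K\}\le\Big|\frac d{dt}D_k(t,\xi(t))\Big|+|\dot\xi(t)|.$$

The functions differentiated on the right are uniformly bounded and have a uniformly bounded number of monotonicity intervals. Letting $K\to\infty$, we get $\int s_k\le C$.

The set of $(t,\xi)$ at which $D_k(\cdot,\xi)$ is discontinuous has finite fibres over $\xi$. Its fibres over $t$ are open, by the Lipschitz property. A dimension count shows that it projects onto a finite set of times.

Add to these times the set $\{s_k>1/t\}$. The result consists of a bounded number of points and intervals. Since $\int s_k\le C$, the ratio of the endpoints of each interval is at most $e^C$. Along a subsequence, each of these points and intervals therefore either tends to $0$ or stays away from $0$. This determines $\varepsilon_1$.

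On an interval free of them, $D_k(\cdot,\xi)$ is continuous and piecewise $C^1$. For a.e. $\xi$ its derivative is bounded by $s_k$ except at finitely many times. Integrate and take the supremum over $\xi$. □

An *approximant* is the germ at $0+$ of a definable curve $\chi$ with $z-\chi=O(t)$. Its derivative is bounded.

**Lemma 3.3** *Let $\chi$ be an approximant, let $a\ge1$ be rational, and put*

$$\zeta=t^{-a}(z-\chi),\qquad\eta=t^{1-a}(\dot z-\dot\chi).$$

*As $t\to0+$, either $|\zeta|+|\eta|\to\infty$, or $\zeta\to b$ and $\eta\to ab$ for some $b\in\mathbb R^d$.*

**Proof.** Note that $t\dot\zeta=\eta-a\zeta$. If the first alternative fails, there are $R_0$ and Lebesgue points $t_0$ of $\eta$, arbitrarily close to $0$, at which $|\zeta|+|\eta|\le R_0$. Put

$$R=R_0+2,\qquad\mathbf n(v)=\frac{(1,v)}{|(1,v)|},\qquad G_k(t,\xi)=t^{1-a}\big(\Phi_k(t,\chi+t^a\xi)-\dot\chi\big).$$

Apply Lemma 3.2 to the graphs

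$$S_k(t)=\{(\xi,\mathbf n(G_k(t,\xi))):|\xi|\le R\}.$$

Along a subsequence, $(\omega_k/r_k+s_k)\,dt$ converges vaguely on $(0,\varepsilon_1)$ to a finite measure $\nu$. We claim that, for every open interval $J\subset(0,\varepsilon_1)$ on which $|\zeta|<R$,

$$\operatorname*{ess\,osc}_J\mathbf n(\eta)\le C\nu(J).\tag{11}$$

Let $I=[t_1,t_2]\subset J$ with $t_2\le2t_1$. Introduce on $I$ the bi-Lipschitz change of time $d\tau=|(1,\eta)|\,dt/t$. Then $|d\zeta/d\tau|\le1+aR$, and $s_k\,dt\le d\tau$ for large $k$. For $|\xi-\zeta(t)|\le r_kt_2^{-a}$ we have

$$|\mathbf n(G_k(t,\xi))-\mathbf n(\eta(t))|\le\tilde\omega_k(t):=\frac{2t^{1-a}\omega_k(t)}{|(1,\eta(t))|}.$$

Let $t<t'$ be points of $I$ at $\tau$-distance $\delta_k=r_kt_2^{-a}/(3+aR)$. The point of $S_k(t')$ over $\zeta(t')$ is within $\int_t^{t'}s_k\le\delta_k$ of $S_k(t)$. Its almost nearest points in $S_k(t)$ lie over points $\xi$ with $|\xi-\zeta(t)|\le(3+aR)\delta_k$. Hence

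$$|\mathbf n(\eta(t'))-\mathbf n(\eta(t))|\le\tilde\omega_k(t)+\tilde\omega_k(t')+\int_t^{t'}s_k.$$

Divide by $\delta_k$ and integrate with respect to $\tau$. Since $\int_I\tilde\omega_k\,d\tau\le2t_1^{-a}\int_I\omega_k\,dt$, the result is at most $C\int_I(\omega_k/r_k+s_k)\,dt$. As $k\to\infty$, this bound on difference quotients shows that the essential variation of $\mathbf n(\eta)$ in the interior of $I$ is at most $C\nu(I)$. Covering $J$ by such intervals with bounded overlap proves (11).

Decrease $\varepsilon_1$ so that $|v_0|\le R_0$ and $|\mathbf n(v)-\mathbf n(v_0)|\le C\nu((0,\varepsilon_1))$ imply $|v|\le R_0+1$. Start at one of the points $t_0<\varepsilon_1$ and let $t$ increase. As long as $|\zeta|<R$, (11) gives $|\eta|\le R_0+1$. The equation for $\zeta$ then gives $|\zeta|\le R_0+1<R$. Both bounds therefore persist up to $\varepsilon_1$.

Letting $t_0\to0$, we obtain these bounds on $(0,\varepsilon_1)$. Since $\nu((0,\delta))\to0$ as $\delta\to0$, (11) shows that $\eta$ has a limit, which we write as $ab$. Finally, $\zeta(t)=t^{-a}\int_0^t\sigma^{a-1}\eta(\sigma)\,d\sigma\to b$. □

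**Lemma 3.4** *If an approximant $\chi$ does not coincide with $z$ near $0$, then there are a rational $a\ge1$, a vector $b\ne0$ and an index $i$ such that*

$$z-\chi=t^a(b+o(1)),\qquad\dot z-\dot\chi=t^{a-1}(ab+o(1)),\tag{12}$$

$$\dot z-\Theta_i(t,\chi)=o(t^{a-1}).\tag{13}$$

**Proof.** Put $y=z-\chi$ and $d_i=\Theta_i(t,\chi)-\dot\chi$. Each $d_i$ is bounded and definable. So either it vanishes near $0$, or $|d_i|\sim c_it^{a_i-1}$ with $c_i>0$ and rational $a_i\ge1$. By (10), for a.e. $t$ there is $i$ with $|\dot y-d_i|\le L|y|$.

Suppose that (12) holds for no $a$ and $b\ne0$. For each nonzero $d_i$, Lemma 3.3 with $a=a_i$ gives either $|d_i|=o(|y|/t+|\dot y|)$ or $\dot y=o(|d_i|)$. In the latter case $|\dot y|\le|\dot y-d_i|$ for small $t$. In all cases, therefore,

$$|\dot y|\le\Big(2L(t)+\frac1{2t}\Big)|y|\quad\text{near }0.$$

Gronwall's inequality gives $|y(t)|\le C(t/\delta)^{1/2}|y(\delta)|$ for $\delta<t$. Since $y(\delta)=O(\delta)$, it follows that $y=0$ near $0$, a contradiction. This proves (12).

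Since $L$ is integrable, $tL(t)\to0$ along a sequence $t\to0$ avoiding any given null set. We may assume that the index in (10) is constant on this sequence. Then $t^{1-a}d_i\to ab$ along it. By definability this is the limit as $t\to0+$, which proves (13). □

Lemma 3.4 produces an asymptotic expansion of $z$. Its exponents might accumulate, and it might diverge. The next proof excludes both possibilities. A reduction to a graph of least dimension, similar to Step 1, is used for gradient trajectories in [6].

**Theorem 3.1** *Under Assumption 3.1, the curve $z$ is definable on some interval $[0,\varepsilon']$, $\varepsilon'>0$.*

**Proof.** Suppose the contrary. The exponents in (12), taken over all approximants, have no largest element, because $\chi$ can be replaced by $\chi+bt^a$. Let $a^*\in(1,\infty]$ be their supremum. In this proof $a$ denotes a rational number in $[1,a^*)$, and *eventually* means for all such $a$ beyond some threshold. The sets

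$$\mathcal B_a=\{\chi\text{ approximant}:z-\chi=O(t^a)\}$$

are nonempty and decrease with $a$. Their intersection is empty.

*Step 1: reduction to a graph.* A germ $\chi$ *lies in* a set $S$ if $(t,\chi(t))\in S$ for all small $t>0$. Call a definable $S\subset\mathbb R^{1+d}$ *adherent* if every $\mathcal B_a$ contains a germ lying in $S$. If a finite union is adherent, so is one of its members. Take an adherent $S$ of least dimension $1+d'$. We have $d'\ge1$, since a one-dimensional set contains only finitely many germs.

Decompose $S$ into $C^1$ cells. Split them according to the largest Plücker coordinate of the tangent spaces to their sections $t=\text{const}$, and decompose again. We may then assume that

$$S=\{(t,\sigma(t,y)):(t,y)\in D\},$$

where $D\subset\mathbb R^{1+d'}$ is open, $\sigma$ is $C^1$, $\sigma_y$ is bounded, and $\pi\sigma(t,y)=y$ for a coordinate projection $\pi$. Put $\hat y=\pi z$ and $\mathcal C_a=\pi\mathcal B_a$. Thus $\mathcal C_a$ consists of all definable germs $y$ with $\hat y-y=O(t^a)$. We need two properties.

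(A) *A definable set $N\subset\mathbb R^{1+d'}$ of dimension at most $d'$ eventually contains no germ of $\mathcal C_a$.*

We may assume that $N$ is closed and contains $\partial D$. The part $S'$ of $\overline S$ lying over $N$ has dimension at most $d'$, so it is not adherent. Suppose that $y\in\mathcal C_a$ lies in $N$, and take $\chi\in\mathcal B_a$ lying in $S$. Follow the segment from $\pi\chi(t)$ to $y(t)$ until it first meets $N$. Its lift by $\sigma(t,\cdot)$ has length $O(t^a)$ and ends in $S'$. Thus $\mathcal B_a$ contains a germ lying in $S'$, which is eventually impossible.

(B) *A definable set $X\subset\mathbb R^{1+d'}$ eventually contains either all germs of $\mathcal C_a$ or none.*

This follows from (A) for $\partial X$, by choosing definably a boundary point on the segment between two germs. In the first case of (B), for $y_0\in\mathcal C_a$, the set $X$ contains $(t,y_0(t)+t^aY)$ for small $t$, uniformly for bounded $Y$. Otherwise definable choice would give a germ of $\mathcal C_a$ outside $X$.

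In particular, eventually all germs $y\in\mathcal C_a$, and the segments between them, lie in $D$. The bound on $\sigma_y$ then gives $\sigma(t,y)\in\mathcal B_a$.

Apply Lemma 3.4 to $\chi=\sigma(t,y)$, and denote the exponent by $\bar a=\bar a(y)$. The leading coefficient has a nonzero projection. Otherwise $y\in\mathcal C_{a'}$ for some $a'>\bar a$, and then $\chi\in\mathcal B_{a'}$, contradicting (12). Put $f_i(t,y)=\pi\Theta_i(t,\sigma(t,y))$ on $D$, and zero elsewhere. We conclude that eventually each $y\in\mathcal C_a$ satisfies

$$\hat y-y=t^{\bar a}(b+o(1)),\qquad\dot{\hat y}-\dot y=t^{\bar a-1}(\bar ab+o(1)),\qquad\dot{\hat y}-f_i(t,y)=o(t^{\bar a-1})\tag{14}$$

for some $b\ne0$ and $i$ depending on $y$.

*Step 2: analytic form of definable functions.* Let $f(t,y)$ be a definable scalar function. Eventually,

$$|f(t,y(t))|=O(|f(t,\tilde y(t))|)\qquad\text{for all }y,\tilde y\in\mathcal C_a.\tag{15}$$

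To see this, apply (A) to the graphs of the break points of $f$ in each variable $y_j$. There is $a_1$ such that every germ of $\mathcal C_{a_1}$ stays at distance at least $t^{a_1}$ from these break points for small $t$. For $a>a_1$, change one coordinate at a time and use (8).

We claim that eventually, for every $y_0\in\mathcal C_a$,

$$f(t,y_0(t)+t^aY)=t^\beta F(t^{1/N},Y)\tag{16}$$

for $(t,Y)$ near $\{0\}\times\mathbb R^{d'}$ with $t>0$. Here $\beta$ is rational, $N$ is a positive integer, and $F$ is analytic near $\{0\}\times\mathbb R^{d'}$.

By (B) and the description by terms, it suffices to prove this by induction on terms. Coordinates, constants, sums and products are immediate.

Suppose that (16) holds with $F\not\equiv0$. After extracting a power of $t$, we have $F(0,\cdot)\not\equiv0$. By (15), $F(0,\cdot)$ then has no zeros. Hence the reciprocal and the roots of $f$ have the form (16). The case $F\equiv0$ is trivial.

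For a restricted analytic function, (B) shows that its arguments eventually lie always outside or always inside the cube. In the first case the result is zero. In the second case the arguments are bounded, so they have the form (16) with $\beta=0$. Their composition with a function analytic near the cube has that form too. This proves (16).

*Step 3: a differential equation of Briot–Bouquet type.* Fix $a$ beyond the thresholds for (14) and for the components of the $f_i$. Take $y_0\in\mathcal C_{a'}$ with $a'>a$. By (16),

$$t^{1-a}\big(f_i(t,y_0+t^aY)-\dot y_0\big)=t^{\beta_i}F_i(t^{1/N},Y),$$

where $F_i\equiv0$ or $F_i(0,\cdot)\not\equiv0$. Choose $Y\ne0$ outside the zero sets of all nonzero $F_i(0,\cdot)$. Then $\bar a(y_0+t^aY)=a$, and $\dot{\hat y}-\dot y_0=o(t^{a-1})$. By (14), the left side tends to zero for some $i=i(a)$. For this index, $F_i\equiv0$ or $\beta_i>0$. After enlarging $N$, we obtain, now for all $Y$,

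$$t^{1-a}\big(f_i(t,y_0+t^aY)-\dot y_0\big)=t^{1/N}F(t^{1/N},Y)\tag{17}$$

with $F$ analytic. Consequently, for all $y,\tilde y\in\mathcal C_a$,

$$f_i(t,y)-\dot{\hat y}=o(t^{a-1}),\qquad f_i(t,y)-f_i(t,\tilde y)=o(|y-\tilde y|/t).\tag{18}$$

Moreover, the equation $\dot y=f_i(t,y)$ has a solution in $\mathcal C_a$. Indeed, put $\tau=t^{1/N}$ and $y=y_0+t^aY(\tau)$. By (17), it suffices to solve

$$Y(\tau)=N\tau\int_0^1\rho^{aN}F(\rho\tau,Y(\rho\tau))\,d\rho.$$

The right side is a contraction on a small ball of bounded holomorphic functions on a small disc. Its fixed point is real for real $\tau$ and gives a definable solution.

Choose $a_1<a_2<\dots\to a^*$ with the same index $i$. Let $y^*\in\mathcal C_{a_1}$ be the solution just found, and put $\bar a=\bar a(y^*)$. Take $a_j>\bar a$ and $y\in\mathcal C_{a_j}$. Use the second relation in (18) for $a_1$ and the first for $a_j$:

$$\dot y^*-\dot{\hat y}=\big(f_i(t,y^*)-f_i(t,y)\big)+\big(f_i(t,y)-\dot{\hat y}\big)=o(t^{\bar a-1}).$$

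This contradicts (14). □

### 3.2 An asymptotic Euler identity

A smooth function $\mathcal H$, homogeneous of degree two, satisfies $y\cdot\nabla\mathcal H(y)=2\mathcal H(y)$. We prove an integrated form of this identity for Hamiltonians that need be neither smooth nor homogeneous.

**Assumption 3.2** The function $\mathcal H:[0,T]\times\mathbb R^d\to[0,\infty)$ is definable and convex in its second argument. The function $M(t,r):=\max_{|y|\le r}\mathcal H(t,y)$ satisfies $\int_0^TM(t,r)\,dt\le Cr^2$ for $r>0$.

The mass of $M(\cdot,r)$ is carried by finitely many time scales, in the following sense.

**Lemma 3.5** *The interval $[0,T]$ can be cut into finitely many intervals, each of which, after a translation and possibly a reflection, is an interval $[0,T_1]$ with the following property. There are numbers $0=b_0<b_1<\dots<b_N$ such that, with $Z_0^K=[1/K,T_1]$ and $Z_j^K=[1/K,K]$ for $j\ge1$:*

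*(i) the integral of $r^{-2}M(\cdot,r)$ over $[0,T_1]\setminus\bigcup_jr^{b_j}Z_j^K$ has an upper limit as $r\to0$ that tends to zero as $K\to\infty$;*

*(ii) for all $j$, $K$ and $R>0$, the function $r^{b_j-2}M(r^{b_j}\tau,Rr)$ is bounded for $\tau\in Z_j^K$ and small $r$.*

**Proof.** Prepare $M$ in the variable $t$, including $0$ and $T$ among the break points $\theta_i(r)$. Cut $[0,T]$ at the limits $\theta_i(0+)$ and at the midpoints between them. On a resulting interval $[0,T_1]$, no break point has its limit in $(0,T_1]$. Let $b_1,\dots,b_N$ be the leading exponents of the break points that tend to $0$ without vanishing identically.

(i) The set in question consists of the gaps $(Kr^{b_{j+1}},r^{b_j}/K)$, where $r^{b_{N+1}}:=0$. Fix a large $K_0$ and let $r$ be small. On a gap with $K=K_0$, each $|t-\theta_i(r)|$ is comparable either to $t$ or to a power of $r$. Thus $M$ vanishes there or is comparable to $r^\alpha t^\beta$.

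Its integral over this gap is $O(r^2)$. If $\beta\ne-1$, the integral over the smaller gap with $K>K_0$ is therefore at most $CK^{-|\beta+1|}r^2$. If $\beta=-1$, then $j<N$ and $r^\alpha\log(1/r)=O(r^2)$. Hence $\alpha>2$, and the integral is $o(r^2)$.

(ii) By (8) and Assumption 3.2,

$$M(t,r)\le\frac{Cr^2}{\min_i|t-\theta_i(r)|}.$$

This settles $j=0$. For $j\ge1$ and $\tau_0>0$, choose $R'\ge R$ so that no quotient $\theta_i(R'r)/r^{b_j}$ tends to $\tau_0$. Only finitely many $R'$ are excluded. For $\tau$ near $\tau_0$ and small $r$,

$$M(r^{b_j}\tau,Rr)\le M(r^{b_j}\tau,R'r)\le Cr^{2-b_j}.$$

Compactness of $Z_j^K$ completes the proof. □

**Theorem 3.2** *Let Assumption 3.2 hold, let $J$ be a skew-symmetric matrix, and let $r_k\to0+$. Let $y_k\in W^{1,1}$ and $f_k,\eta_k,\varepsilon_k\in L^1$, with $\varepsilon_k\ge0$, satisfy*

$$\|y_k\|_\infty=O(r_k),\qquad\|\eta_k\|_1=o(r_k),\qquad\|\varepsilon_k\|_1=o(r_k^2).$$

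*Suppose that, for a.e. $t$,*

$$|\dot y_k-Jf_k|\le Cr_k+\eta_k,\tag{19}$$

$$\mathcal H(t,y)\ge\mathcal H(t,y_k)+f_k\cdot(y-y_k)-\varepsilon_k\qquad\forall\,y.\tag{20}$$

*Then*

$$\int_0^T\big[y_k\cdot f_k-2\mathcal H(t,y_k)\big]dt=o(r_k^2).$$

**Proof.** Multiplying $r_k$ by a constant, assume that $\|y_k\|_\infty\le r_k/2$. Then (20) gives

$$r_k|f_k|\le2M(t,r_k)+2\varepsilon_k.\tag{21}$$

The integrand is thus bounded in absolute value by $3M(t,r_k)+\varepsilon_k$. It suffices to argue along subsequences, on one interval from Lemma 3.5. A reflection only replaces $J$ by $-J$. By part (i) of that lemma, only the sets $r_k^{b_j}Z_j^K$ need to be considered.

Fix $b=b_j$ and rescale:

$$\mathcal H^r(\tau,Y)=r^{b-2}\mathcal H(r^b\tau,rY),\qquad Y_k(\tau)=r_k^{-1}y_k(r_k^b\tau),\qquad V_k(\tau)=r_k^{b-1}f_k(r_k^b\tau).$$

By definability and Lemma 3.5(ii), $\mathcal H^r$ converges pointwise, with local uniform bounds, to a finite function $\mathcal H^0$ as $r\to0$. By convexity, the convergence is locally uniform in $Y$. Replacing $r$ by $\rho r$ shows that

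$$\mathcal H^0(\tau,Y)=\rho^{b-2}\mathcal H^0(\rho^b\tau,\rho Y)\qquad(\rho>0).\tag{22}$$

By (21) and (19), the functions $V_k$ and $Y_k'$ are uniformly integrable on each $Z_j^K$. Along a subsequence, $Y_k\to Y$ locally uniformly and $V_k\to V$ weakly in $L^1_{\rm loc}$. Integrating (20) over measurable sets and passing to the limit gives $V\in\partial_Y\mathcal H^0(\tau,Y)$ a.e. Moreover,

$$r_k^{-2}\int_{r_k^bZ_j^K}\big[y_k\cdot f_k-2\mathcal H(t,y_k)\big]dt\longrightarrow\int_{Z_j^K}\big[Y\cdot V-2\mathcal H^0(\tau,Y)\big]d\tau.\tag{23}$$

If $b=0$, then $\mathcal H^0$ is homogeneous of degree two in $Y$, and the last integrand vanishes.

Let $b>0$. Now (19) gives $Y'=JV$. By Assumption 3.2 and (21), both $\mathcal H^0(\tau,Y(\tau))$ and $Y\cdot V$ are integrable on $(0,\infty)$. Put

$$a=1/b,\qquad Q=\mathcal H^0(1,\cdot),\qquad X=\tau^{-a}Y,\qquad W=\tau^{1-a}V.$$

By (22), $\mathcal H^0(\tau,Y)=\tau^{2a-1}Q(X)$ and $W\in\partial Q(X)$. Also $\tau X'=JW-aX$. The chain rule for convex functions and the skew-symmetry of $J$ give

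$$\tau\frac d{d\tau}Q(X)=-aW\cdot X.$$

This yields the virial identity

$$\frac d{d\tau}\big[\tau\mathcal H^0(\tau,Y(\tau))\big]=a\big[2\mathcal H^0(\tau,Y)-Y\cdot V\big].$$

By integrability, $\tau\mathcal H^0(\tau,Y(\tau))$ has lower limit zero both at $0$ and at $\infty$. Hence the right side has integral zero over $(0,\infty)$. The limit in (23) therefore tends to zero as $K\to\infty$. □

## 4 Application to the Mayer problem

Put $A(t)=h_x(t,\hat x,\hat u)$, and let $\Psi$ solve $\dot\Psi=-\Psi A$, $\Psi(T)=I$. Define

$$\Delta h(t,v)=h(t,\hat x(t),v)-h(t,\hat x(t),\hat u(t)),\qquad B_u(t)=\int_0^t\Psi(\tau)\Delta h(\tau,u(\tau))\,d\tau.$$

For a process $w$ near $\hat w$,

$$\Psi(t)\delta x(t)=\Psi(0)\delta x(0)+B_u(t)+\int_0^t\Psi\big[h(\tau,x,u)-h(\tau,\hat x,u)-A\delta x\big]d\tau.\tag{24}$$

The last term is $O(\|\delta x\|_\infty|w-\hat w|)$.

### 4.1 Quadratic growth implies piecewise analyticity

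**Proposition 4.1** *Suppose that, for all controls with $\|\delta u\|_1$ sufficiently small,*

$$c\|\delta u\|_1^2\le|B_u(T)|+\|B_u\|_\infty\|\delta u\|_1.\tag{25}$$

*Then $\hat x$, $\Psi$ and, after a change on a null set, $\hat u$ are definable.*

**Proof.** We construct by duality a sequence of feedback laws that satisfies Assumption 3.1.

Let $\mathcal S$ be the closure in $C([0,T];\mathbb R^n)\times\mathbb R$ of the set of all pairs $(B_u,\|\delta u\|_1)$. It is compact and contains the origin. It is convex by Lyapunov's theorem, applied to $\|\delta u\|_1$ and the values of $B_u$ on fine grids.

Let $r>0$ be small and $(B,\rho)\in\mathcal S$. If $\rho\ge r$, apply (25) to $(r/\rho)(B,\rho)\in\mathcal S$. We obtain

$$r\rho-c^{-1}\big(|B(T)|+r\|B\|_\infty\big)\le r^2.$$

This is trivially true for $\rho<r$. By the minimax theorem, there are a row vector $\mu_r$ and a row vector measure $\nu_r$, both of norm at most $1/c$, such that

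$$r\|\delta u\|_1-\mu_rB_u(T)-r\int_{[0,T]}d\nu_r\,B_u\le r^2\quad\text{for all controls }u.$$

By Fubini's theorem and measurable selection, the nonnegative function

$$\kappa_r(t)=\max_{v\in U(t)}\Big[r|v-\hat u(t)|-\big(\mu_r+r\nu_r([t,T])\big)\Psi(t)\Delta h(t,v)\Big]$$

satisfies $\int_0^T\kappa_r\,dt\le r^2$.

Take $r_k\to0$ such that the variations $|\nu_{r_k}|$ converge weakly* to a measure $\bar\nu$. Let $L_0$ be a Lipschitz constant of $\Psi(t)\Delta h(t,\cdot)$, uniform in $t$. Fix $t_0\in[0,T)$, and choose $t_1\in(t_0,T]$ with $L_0\bar\nu((t_0,t_1])<1/4$. Put

$$c_k=\mu_{r_k}+r_k\nu_{r_k}([t_1,T]).$$

This sequence is bounded. On each compact subinterval of $(t_0,t_1]$ we have, for large $k$,

$$c_k\Psi(t)\Delta h(t,v)\ge\tfrac34r_k|v-\hat u(t)|-\kappa_{r_k}(t)\qquad\forall\,v\in U(t).\tag{26}$$

Consider the Lipschitz curve $z(t)=(\hat x(t),\Psi(t),\int_0^t\hat u)$. For $(x,P,y)$ in a large ball and any row vector $\mathbf c$, choose definably a minimizer $v$ of $\mathbf cPh(t,x,\cdot)$ over $U(t)$. Put

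$$\Phi(t,x,P,y,\mathbf c)=\big(h(t,x,v),\,-Ph_x(t,x,v),\,v\big),$$

and set $\Phi=0$ outside the ball.

Let $|(x,P,y)-z(t)|\le\theta r_k$, with $\theta>0$ small and fixed. Then $c_k[Ph(t,x,\cdot)-\Psi h(t,\hat x,\cdot)]$ has Lipschitz constant at most $r_k/4$. Comparing the minimizer $v$ for $\mathbf c=c_k$ with $\hat u(t)$ and using (26), we get

$$|v-\hat u(t)|\le2\kappa_{r_k}(t)/r_k.$$

Hence

$$|\Phi(t,x,P,y,c_k)-\dot z(t)|\le C\big(r_k+\kappa_{r_k}(t)/r_k\big).$$

The right side has integral at most $Cr_k$, with $C$ independent of the compact subinterval. Thus Assumption 3.1 holds with radii $\theta r_k$, and $z$ is definable on a right neighborhood of $t_0$.

The symmetric argument applies to the left of each $t_0\in(0,T]$. By compactness, $z$ is definable on $[0,T]$. So is its derivative, whose last component is $\hat u$ a.e. □

**Theorem 4.1** *Let Assumption 2.1 hold. Suppose that*

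$$|x(T)-\hat x(T)|\ge c\|u-\hat u\|_1^2\tag{27}$$

*for all processes with $x(0)=\hat x(0)$ and $\|u-\hat u\|_1$ sufficiently small. Then $\hat x$ and, after a change on a null set, $\hat u$ are subanalytic. In particular, there is a partition $0=t_0<\dots<t_N=T$ such that $\hat u$ is analytic on each $(t_{i-1},t_i)$ and has convergent one-sided Puiseux expansions at each $t_i$.*

**Proof.** For small $\|\delta u\|_1$, formula (24) gives $\|\delta x\|_\infty\le C\|B_u\|_\infty$. It then gives

$$|\delta x(T)|\le|B_u(T)|+C\|B_u\|_\infty\|\delta u\|_1.$$

Thus (27) implies (25). □

To pass from the cost to the terminal state, we use a standard exact penalty argument. Put $V(q)=|(\varphi(q)^+,\psi(q))|$.

**Lemma 4.1** *Let $\hat w$ be admissible and normal. If a functional $I(w)$ is Lipschitz near $\hat w$ and nonnegative on the admissible processes near $\hat w$, then $I(w)+CV(q)\ge0$ for all processes near $\hat w$.*

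**Proof.** It suffices to show that the distance from $w$ to the admissible set is at most $CV(q)$. Otherwise there are $w_k\to\hat w$ at distances $\rho_k>kV(q_k)$ from that set.

Ekeland's principle gives processes $w_k'$, with $|w_k'-w_k|\le\rho_k/2$, that locally minimize $V(q)+(2/k)|w-w_k'|$. They are not admissible. Hence $V$ is $C^1$ near $q_k'$, with derivative $\lambda_kg'(q_k')$ for a unit vector $\lambda_k\in\Lambda$. The components of $\lambda_k$ corresponding to inequalities inactive at $\hat q$ vanish.

Apply the Pontryagin principle without endpoint constraints and pass to the limit along a subsequence. This gives multipliers for $\hat w$ with $\alpha_0=0$ and $|\lambda|=1$, contradicting normality. □

**Corollary 4.1** *Let Assumption 2.1 hold, and let $\hat w$ be admissible and normal. If*

$$\varphi_0(q)-\varphi_0(\hat q)\ge c\|u-\hat u\|_1^2$$

*for all admissible $w$ near $\hat w$, then the conclusion of Theorem 4.1 holds.*

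**Proof.** By Lemma 4.1, $\varphi_0(q)-\varphi_0(\hat q)+CV(q)\ge c\|\delta u\|_1^2$ for all processes near $\hat w$. The left side is at most $C|q-\hat q|$, so (27) holds. □

For a process that is not normal, the same proof applies whenever $(\varphi_0(q)-\varphi_0(\hat q))^++V(q)\ge c\|\delta u\|_1^2$ near $\hat w$. This is the type of sufficiency considered in [16].

### 4.2 Subregularity of the Pontryagin optimality mapping

Let $\hat s$ solve (4), and let $\gamma$ be an order. Removing the inequalities inactive at $\hat q$ affects none of (5)–(7), so we assume that $g(\hat q)=0$. Put

$$\mathcal K=N_\Lambda(\hat\lambda),\qquad\Delta H(t,v)=\hat p(t)\Delta h(t,v),\qquad E(u)=\int_0^T\Delta H(t,u(t))\,dt.$$

Since $\hat p=\hat p(T)\Psi$, we have $E(u)=\hat p(T)B_u(T)\ge0$.

**Lemma 4.2** *(i) Condition (7) implies that $\hat w$ is normal and that $(\hat p,\hat\lambda)$ is the only pair completing $\hat w$ to a solution of (4).*

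*(ii) The property $\gamma$-SMSr implies (7) and*

$$E(u)\ge c\gamma(u)\quad\text{for all controls }u.\tag{28}$$

*(iii) Conditions (6) and (7) together imply (28).*

*(iv) Under (28), the functions $\hat x,\hat u,\hat p$ are definable, after a change of $\hat u$ on a null set.*

**Proof.** (i) Suppose that there is a second multiplier, or a nonzero multiplier with $\alpha_0=0$. Moving slightly toward the former, or adding a small multiple of the latter, gives $\lambda\in\Lambda_0\setminus\{\hat\lambda\}$ arbitrarily near $\hat\lambda$ with $e=0$. This contradicts (7).

(ii) Applying (5) to $(\hat x,\hat u,p_\lambda,\lambda)$ gives (7). Given a control $u$, Lyapunov's theorem provides a control $u_\theta$ on which $E$, $\gamma$ and $\|\cdot-\hat u\|_1$ take $\theta$ times their values at $u$. For $s=(\hat x,u_\theta,\hat p,\hat\lambda)$, estimate (5) yields

$$(\theta\gamma(u))^{1/2}\le\kappa\big(C\theta+(\theta E(u))^{1/2}\big).$$

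Divide by $\theta^{1/2}$ and let $\theta\to0$.

(iii) We use the device of [21, Subsection 4.3]. By (6), $\hat w$ locally minimizes $\varphi_0(q)-c\gamma(u)$. The Pontryagin principle gives multipliers for which $\hat u(t)$ minimizes $H-\alpha_0c\Gamma$. Since $\Gamma\ge0=\Gamma(t,\hat u(t))$ a.e., it also minimizes $H$. By (i), $\alpha_0>0$ and $p=\alpha_0\hat p$. Hence $\Delta H\ge c\Gamma$.

(iv) Since $E(u)=\hat p(T)B_u(T)$, inequality (28) implies (25). □

We record some estimates. For $s$ near $\hat s$ and any control $v$,

$$\Big|E(v)-\int_0^T\big[H(t,x,v,p)-H(t,x,\hat u,p)\big]dt\Big|\le C\big(\|\delta x\|_\infty+\|\delta p\|_\infty\big)\|v-\hat u\|_1.\tag{29}$$

Assume (28), and let the control $v$ minimize $H(t,x(t),\cdot,p(t))$ pointwise. Then (29) gives

$$\|v-\hat u\|_1\le Cd(s),\qquad E(v)\le Cd(s)^2,\qquad E(u)\le e(x,u,p)^2+Cd(s)^2.\tag{30}$$

For a process $w$ put $\mathcal L(w)=(\delta x(0),\Psi(0)\delta x(0)+B_u(T))$. Let $w,w'$ be within distance $r$ of $\hat w$. The corresponding integrands in (24) differ by at most

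$$C|x-x'|(r+|\delta u|)+Cr|u-u'|.$$

Hence $w\mapsto\delta q-\mathcal L(w)$ is $Cr$-Lipschitz on this ball. The transversality condition gives $l_q(\hat q,\hat\lambda)\mathcal L(w)=E(u)$. Therefore

$$g(q)=g'(\hat q)\mathcal L(w)+\rho_g(w),\qquad l(q,\hat\lambda)-l(\hat q,\hat\lambda)=E(u)+\rho_l(w),\tag{31}$$

where $\rho_g$ and $\rho_l$ vanish at $\hat w$ and are $Cr$-Lipschitz on the same ball.

**Lemma 4.3** *Assume (7) and (28). For small $r$, every vector $y$ with $|y|\le r$ can be written as*

$$y=g'(\hat q)\mathcal L(w)-\xi,\qquad\xi\in\mathcal K,\quad|w-\hat w|\le Cr,\quad E(u)\le Cr^2.$$

**Proof.** For a fixed $C$, the set $\mathcal R$ of vectors of this form is convex by Lyapunov's theorem. We show that, if $C$ is large, then $\inf_{y\in\mathcal R}\mu y\le-cr$ for every unit row vector $\mu$. It follows that $\mathcal R$ contains the open ball of radius $cr$, and rescaling $r$ proves the lemma.

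The infimum is $-\infty$ unless $\mu$ belongs to the polar cone $\mathcal K^\circ$, which is the tangent cone to $\Lambda$ at $\hat\lambda$. For such $\mu$,

$$\mu g'(\hat q)\mathcal L(w)=\mu D\,\delta x(0)+\mu g_{q_1}(\hat q)B_u(T),\qquad D:=g_{q_0}(\hat q)+g_{q_1}(\hat q)\Psi(0).$$

Suppose first that $\mu D=0$. Then $\lambda=\hat\lambda+r\mu\in\Lambda_0$ for small $r$, uniformly in $\mu$, and $p_\lambda=\hat p+r\mu g_{q_1}(\hat q)\Psi$. Let $u$ minimize $H(t,\hat x,\cdot,p_\lambda)$. By (30), $\|\delta u\|_1\le Cr$ and $E(u)\le Cr^2$. By (7),

$$E(u)+r\mu g_{q_1}(\hat q)B_u(T)=-e(\hat x,\hat u,p_\lambda)^2\le-cr^2.$$

Since $E\ge0$, the process with this control and $\delta x(0)=0$ gives the required bound.

The same process serves, with $c/2$, for all unit vectors within a fixed distance of $\mu$. On the remaining unit vectors of $\mathcal K^\circ$, the norm $|\mu D|$ is bounded below by compactness. For them take $u=\hat u$ and a suitable $\delta x(0)$ of length $r$. □

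**Lemma 4.4** *Assume (6) and (7). Let $r_k\to0+$, and let $w_k$ be processes with*

$$|w_k-\hat w|=O(r_k),\qquad E(u_k)=O(r_k^2),\qquad\operatorname{dist}(g(q_k),\mathcal K)=o(r_k).$$

*Then*

$$l(q_k,\hat\lambda)-l(\hat q,\hat\lambda)\ge c|w_k-\hat w|^2-o(r_k^2).$$

**Proof.** We omit $k$. Write $g(q)=\xi+\theta y$ with $\xi\in\mathcal K$, $|y|\le r$ and $\theta\to0+$. By Lemmas 4.2(iii) and 4.3, there are $w^\circ$ and $\xi^\circ\in\mathcal K$ with

$$g'(\hat q)\mathcal L(w^\circ)=\xi^\circ-(1-\theta)y,\qquad|w^\circ-\hat w|\le Cr,\qquad E(u^\circ)\le Cr^2.$$

Lyapunov's theorem gives a process $w'$ with $|w'-w|=O(\theta r)$ and

$$(\mathcal L(w'),E(u'))=(1-\theta)(\mathcal L(w),E(u))+\theta(\mathcal L(w^\circ),E(u^\circ)).$$

By (31),

$$g(q')=(1-\theta)\xi+\theta\xi^\circ+o(r^2),\qquad l(q',\hat\lambda)=l(q,\hat\lambda)+o(r^2).$$

The first relation gives $V(q')=o(r^2)$ and $\hat\lambda g(q')=o(r^2)$. By (6) and Lemma 4.1,

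$$l(q',\hat\lambda)-l(\hat q,\hat\lambda)\ge c|w'-\hat w|^2-o(r^2).$$

Since $|w'-w|=o(r)$, the claim follows. □

The next lemma takes the place of the second variation. It is here that the results of Section 3 enter.

**Lemma 4.5** *Assume (28). Let $r_k:=d(s_k)\to0+$ and $R(s_k)=o(r_k)$. Let $\tilde w_k$ be the process with control $u_k$ and initial state $x_k(0)$. Then*

$$l(\tilde q_k,\hat\lambda)-l(\hat q,\hat\lambda)=o(r_k^2),\qquad\operatorname{dist}(g(\tilde q_k),\mathcal K)=o(r_k).$$

**Proof.** We omit $k$. Gronwall's inequality gives $\|\tilde x-x\|_{1,1}=o(r)$. There is $\xi\in N_\Lambda(\lambda)$ with $g(q)=\xi+o(r)$. For $\lambda$ near $\hat\lambda$ we have $N_\Lambda(\lambda)\subset\mathcal K$, which proves the second claim. Also $\lambda\xi=\hat\lambda\xi=0$, so

$$\delta\lambda\,g'(\hat q)\delta q=o(r^2).\tag{32}$$

Put $\Delta H_x(t,v)=H_x(t,\hat x,v,\hat p)-H_x(t,\hat x,\hat u,\hat p)$. Below, $H_{xx}$ and $l_{qq}$ are evaluated at $\hat s$. The functions $\Delta h,\Delta H,\Delta H_x$ are evaluated at $(t,u(t))$ unless indicated otherwise. Up to errors $o(r)$ in $L^1$,

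$$\delta\dot x=A\delta x+\Delta h,\qquad-\delta\dot p=\delta p\,A+\delta x^\top H_{xx}+\Delta H_x.\tag{33}$$

Integrate the derivative of $\delta p\,\delta x$, and use the transversality conditions and (32). This gives

$$\langle l_{qq}\delta q,\delta q\rangle+\int_0^T\langle H_{xx}\delta x,\delta x\rangle dt=\int_0^T(\delta p\,\Delta h-\Delta H_x\delta x)\,dt+o(r^2).$$

Next integrate the derivative of $\hat p(\tilde x-\hat x)$ and use Taylor's formula:

$$l(\tilde q,\hat\lambda)-l(\hat q,\hat\lambda)=E(u)+\int_0^T\Delta H_x\delta x\,dt+\frac12\langle l_{qq}\delta q,\delta q\rangle+\frac12\int_0^T\langle H_{xx}\delta x,\delta x\rangle dt+o(r^2).$$

Define vectors in $\mathbb R^{2n}$ by

$$y=-(\delta p,\delta x),\qquad f(t,v)=(\Delta h(t,v),\Delta H_x(t,v)).$$

The last two identities combine to

$$l(\tilde q,\hat\lambda)-l(\hat q,\hat\lambda)=E(u)-\frac12\int_0^Ty\cdot f(t,u)\,dt+o(r^2).\tag{34}$$

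Consider the convex Hamiltonian

$$\mathcal H(t,y)=\max_{v\in U(t)}\big[y\cdot f(t,v)-\Delta H(t,v)\big]\ge0.$$

It is definable by Lemma 4.2(iv). By measurable selection and (28),

$$\int_0^T\max_{|y|\le\rho}\mathcal H(t,y)\,dt\le\sup_v\big(C\rho\|v-\hat u\|_1-c\|v-\hat u\|_1^2\big)\le C\rho^2,$$

where the supremum is over controls. Thus Assumption 3.2 holds.

By (33), condition (19) holds for $y$ and $f(t,u)$, with $J(a,b)=(b,-a)$. Condition (20) holds with

$$\varepsilon(t)=\mathcal H(t,y(t))-y(t)\cdot f(t,u(t))+\Delta H(t,u(t))\ge0.$$

It remains to estimate $\|\varepsilon\|_1$. Let the control $v$ attain the maximum in $\mathcal H(t,y(t))$. Then $E(v)\le Cr\|v-\hat u\|_1$, so $\|v-\hat u\|_1=O(r)$. For any controls $v'$ with $\|v'-\hat u\|_1\to0$, Taylor's formula and the uniform continuity of $h_{xx}$ give

$$\int_0^T\big[H(t,x,v',p)-H(t,x,\hat u,p)\big]dt=\int_0^T\big[\Delta H(t,v')-y\cdot f(t,v')\big]dt+o(r^2).$$

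Apply this to $u$ and to $v$, and subtract:

$$\|\varepsilon\|_1=\int_0^T\big[H(t,x,u,p)-H(t,x,v,p)\big]dt+o(r^2)\le e(x,u,p)^2+o(r^2)=o(r^2).$$

Consequently $E(u)=\int_0^T(y\cdot f-\mathcal H)\,dt+o(r^2)$. The right side of (34) is therefore

$$\frac12\int_0^T\big[y\cdot f(t,u)-2\mathcal H(t,y)\big]dt+o(r^2),$$

which is $o(r^2)$ by Theorem 3.2. □

**Theorem 4.2** *Let Assumption 2.1 hold, let $\hat s$ solve (4), and let $\gamma$ be an order. The following statements are equivalent.*

*(a) The process $\hat w$ is a local minimizer in problem (1)–(3), and $\mathcal F$ has the property $\gamma$-SMSr at $\hat s$.*

*(b) The primal and dual growth conditions (6) and (7) hold.*

*Moreover, if $\mathcal F$ has the property $\gamma$-SMSr at $\hat s$, then $\hat x$, $\hat p$ and (up to a null set) $\hat u$ are subanalytic, whether or not $\hat w$ is a minimizer.*

**Proof.** The last assertion follows from Lemma 4.2(ii) and (iv). By the same lemma, (7) and (28) hold under either (a) or (b).

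*(b) implies (a).* Local minimality is clear. By (28) and (30), $\gamma(u)\le C(R(s)^2+d(s)^2)$. It therefore suffices to bound $d(s)$ by a multiple of $R(s)$.

If this is impossible, there is a sequence as in Lemma 4.5. We omit its index. By (30), $E(u)=O(r^2)$. Lemmas 4.4 and 4.5 give $|\tilde w-\hat w|=o(r)$, so

$$\|\delta x\|_{1,1}+\|\delta u\|_1=o(r).\tag{35}$$

Thus $(p,\lambda)$ satisfies the adjoint equation and the transversality conditions along $\hat w$ up to $o(r)$. In the notation of Lemma 4.3, $\delta\lambda\,D=o(r)$, while

$$\Lambda_0=\{\lambda'\in\Lambda:(\lambda'-\hat\lambda)D=0\}.$$

Hoffman's error bound for linear systems [13] gives $\lambda'\in\Lambda_0$ with $|\lambda'-\lambda|=o(r)$. Then $\|p_{\lambda'}-p\|_{1,1}=o(r)$ as well.

Let $v$ minimize $H(t,\hat x,\cdot,p_{\lambda'})$. By (30), $\|v-\hat u\|_1=O(r)$. Replacing $(\hat x,p_{\lambda'})$ by $(x,p)$ changes the integral of the Hamiltonian difference between $\hat u$ and $v$ by $o(r^2)$. Hence

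$$\begin{aligned}e(\hat x,\hat u,p_{\lambda'})^2&=\int_0^T\big[H(t,x,\hat u,p)-H(t,x,v,p)\big]dt+o(r^2)\\&\le\int_0^T\big[H(t,x,\hat u,p)-H(t,x,u,p)\big]dt+e(x,u,p)^2+o(r^2)\\&\le-E(u)+Cr\|\delta u\|_1+o(r^2)\le o(r^2).\end{aligned}$$

The last line uses (29) and (35). By (7), $\lambda'-\hat\lambda=o(r)$. Therefore $|\delta\lambda|+\|\delta p\|_{1,1}=o(r)$. Together with (35), this contradicts $d(s)=r$.

*(a) implies (b).* Only (6) remains to be proved. We adapt the argument by Ekeland's principle used in [2, 12], and first show that

$$\varphi_0(q)-\varphi_0(\hat q)\ge c|w-\hat w|^2\quad\text{for admissible }w\text{ near }\hat w.\tag{36}$$

Otherwise there are admissible $w_k$ and numbers $\varepsilon_k\to0+$ with

$$r_k:=|w_k-\hat w|\to0+,\qquad\varphi_0(q_k)-\varphi_0(\hat q)\le\varepsilon_k^2r_k^2.$$

Put $\rho_k=\varepsilon_kr_k$. Ekeland's principle gives admissible $w_k'$, with $|w_k'-w_k|\le\rho_k$, that locally minimize $\varphi_0(q)+\rho_k|w-w_k'|$.

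Apply the Pontryagin principle to these problems. Every limit of the normalized multipliers is a multiplier for $\hat w$. By Lemma 4.2(i), we may therefore take $\alpha_0=1$, and the resulting points $s_k'=(w_k',p_k,\lambda_k)$ satisfy $d(s_k')\to0$.

If $v_k$ minimizes $H(t,x_k',\cdot,p_k)$, then the minimum condition and (30) give

$$e(x_k',u_k',p_k)^2\le\rho_k\|v_k-u_k'\|_1\le C\rho_kd(s_k').$$

By (5), $d(s_k')\le C\rho_k+C(\rho_kd(s_k'))^{1/2}$. Hence $d(s_k')\le C\rho_k=o(r_k)$, which contradicts $|w_k'-\hat w|\ge r_k-\rho_k$. This proves (36).

Finally, for admissible $w$ near $\hat w$, (31) and (28) give

$$\varphi_0(q)-\varphi_0(\hat q)\ge l(q,\hat\lambda)-l(\hat q,\hat\lambda)\ge c\gamma(u)-C|w-\hat w|^2.$$

Adding a large multiple of (36) yields (6). □

**Remark 4.1** Under (b), no closeness of the controls has to be assumed in (5). Indeed, (28) and (29) give

$$\|\delta u\|_1\le C\big(e(x,u,p)+\|\delta x\|_\infty+\|\delta p\|_\infty\big).$$

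Thus (5) holds as soon as $R(s)$, $\|\delta x\|_\infty$, $\|\delta p\|_\infty$ and $|\delta\lambda|$ are small.

**Remark 4.2** Linear disturbances of the Hamiltonian, as in [21], are covered. Assume (b), and let $u(t)$ minimize $H(t,x,v,p)-\rho(t)v$ over $v\in U(t)$. With $v$ as in (30),

$$e(x,u,p)^2\le\int_0^T\rho\,(u-v)\,dt\le C\|\rho\|_\infty d(s).$$

Hence $e$ can be replaced by $\|\rho\|_\infty$ on the right side of (5). If $\gamma=\|\delta u\|_2^2$, the same integral is at most $C\|\rho\|_2(\gamma(u)^{1/2}+d(s))$, so $e$ can be replaced by $\|\rho\|_2$.

### 4.3 Examples

In all examples $T=1$ and the initial state is fixed at zero.

**Example 4.1** (*The exponent in (27) cannot be increased.*) Let $N\ge1$ be an integer and $a=N+1+\mathrm i$. Identify $\mathbb R^2$ with $\mathbb C$, and consider the polynomial system

$$\dot x=u,\qquad\dot y=|tu-ax|^2,\qquad|u|\le|a|t^N.$$

The control $\hat u=at^{a-1}$ gives $\hat x=t^a$ and $\hat y=0$. Its real part changes sign infinitely often, so it is not subanalytic.

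For any other process put $\varepsilon^2=y(1)+|\delta x(1)|^2$. Then $\|t\delta u-a\delta x\|_2\le\varepsilon$, and

$$\operatorname{Re}\int_0^1(t\delta u-a\delta x)\overline{\delta x}\,dt=\tfrac12|\delta x(1)|^2-\big(N+\tfrac32\big)\|\delta x\|_2^2.$$

Hence $\|\delta x\|_2\le\varepsilon$ and $\|t\delta u\|_2\le C\varepsilon$. Splitting the interval at $\tau$ gives

$$\|\delta u\|_1\le C\big(\tau^{N+1}+\varepsilon\tau^{-1/2}\big).$$

With $\tau=\varepsilon^{2/(2N+3)}$ we obtain, near $\hat u$,

$$|\delta x(1)|+y(1)\ge c\|\delta u\|_1^{2+1/(N+1)}.$$

**Example 4.2** (*Smoothness does not suffice in Theorem 4.1.*) Let $\dot x=(u-\phi(t))^2$, $U=[0,1]$ and $\phi(t)=e^{-1/t}\sin(1/t)$. For $\hat u=\phi^+$ we have $x(1)-\hat x(1)\ge\|\delta u\|_2^2$. Nevertheless, $\hat u$ has infinitely many boundary arcs.

**Example 4.3** (*Convexity of $U$ does not replace subanalyticity in Theorem 4.2.*) Let $U$ be the convex hull of the points $(v,v^2)$ with $v\in\{0,1,\frac12,\frac14,\dots\}$. Minimize $x_2(1)-\frac45x_1(1)^2$ subject to $\dot x=u\in U$.

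The cost is at least $\frac15\int u_2\ge\frac1{10}\|u\|_2^2$. Thus (6) holds at $\hat u=0$ with $\gamma=\|u\|_2^2$, and (7) is automatic.

For the constant control $(v,v^2)$ with $v=2^{-j}$, the adjoint vector is $p=(-\frac85v,1)$. The minimum condition holds, because $v$ is the point of the above set nearest to $\frac45v$. Thus $\hat s$ is not even an isolated solution of (4).

**Example 4.4** (*A problem that is neither coercive nor affine.*) Minimize

$$\int_0^1(t^2u+u^3)\,dt-\theta\Big(\int_0^1u\,dt\Big)^2,\qquad u(t)\in[0,1],$$

written in Mayer form with two states. At $\hat u=0$ we have $H_{uu}=0$, and $E(u)$ is the first integral. For $0\le y\le1$,

$$\int_0^1\max_{v\in[0,1]}\big[(y-t^2)v-v^3\big]dt=\frac2{3\sqrt3}\int_0^{\sqrt y}(y-t^2)^{3/2}dt=\frac{\pi}{8\sqrt3}\,y^2.$$

Hence $E(u)\ge y\|u\|_1-\pi y^2/(8\sqrt3)$. Taking $y=\|u\|_1$ shows that $E$ is an order. Optimizing in $y$ gives $E(u)\ge(2\sqrt3/\pi)\|u\|_1^2$ for small $\|u\|_1$.

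By Theorem 4.2, the optimality mapping has the property $E$-SMSr for $0\le\theta<2\sqrt3/\pi$. The quadratic term comes entirely from times of order $\sqrt y$, that is, from the scale $b=1/2$ in Lemma 3.5. This lies between the scale $b=0$ of coercive problems and the scale $b=1$ of a regular switching.
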